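# Fictitious Play for Mean Field Games: Discrete Time Analysis and Polynomial Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Perrin et al. proved that continuous time Fictitious Play has exploitability $O(1/t)$ in finite monotone Mean Field Games with smooth rewards, and left the rate of the discrete time algorithm open. We first show that their theorem holds for merely continuous rewards. We then prove that the unmodified discrete time algorithm converges polynomially fast in every finite monotone game with Lipschitz rewards. If the interaction has dimension $d\ge2$, the exploitability after $k$ iterations is $O(k^{-1/d})$. A second bound, of order $k^{-1/(6d+1)}$, has explicit constants that do not depend on the actions or the transitions. Together with a lower bound, it shows that the worst case number of iterations needed for exploitability $\varepsilon$ is $\varepsilon^{-\Theta(d)}$. No potential structure, strict monotonicity or regularization is required, and the upper bounds cover common noise and discounting.

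## 1 Introduction

Fictitious Play is one of the oldest learning rules for games: at each round, respond optimally to the average of past play [2]. It suits Mean Field Games (MFGs) [3, 4] well, because a best response to a given population only requires solving a Markov Decision Process.

Perrin, Pérolat, Laurière, Geist, Elie and Pietquin [1] studied this rule in finite MFGs satisfying the Lasry–Lions monotonicity condition. Their main theorem states that the exploitability of the *continuous time* process satisfies $\frac{d}{dt}\phi\le-\frac1t\phi$, and hence is $O(1/t)$. The proof differentiates the reward with respect to the population distribution. For the algorithm that is actually run, they conjectured the rate $O(k^{-1/2})$. Recent counterexamples in zero-sum games [5, 6] rule out every exponent common to all games (see Section 5). The known positive results in discrete time either give no rate or need additional structure. To our knowledge, no polynomial rate was available for general monotone MFGs with nonlinear Lipschitz rewards. Hough [7] raises the corresponding question for variational inequalities.

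We replace the differentiation of the exploitability by an inequality between two arbitrary learning times, which holds in both continuous and discrete time. This leads to four results:

1. The theorem of [1] holds for all continuous monotone rewards.
2. The discrete time algorithm converges for all such rewards, at a polynomial rate for Hölder rewards. For Lipschitz rewards and interaction dimension $d\ge2$, the rate is $O(k^{-1/d})$.
3. An explicit polynomial bound holds uniformly over games, even with inexact best responses.
4. The exponent in such a uniform bound cannot be better than order $1/d$.

## 2 Background on Finite Horizon Mean Field Games

We use the model of [1]. The state space $\mathcal X$ and the action space $\mathcal A$ are finite. A player starts from $\mu_0$ and moves according to $p(x'|x,a)$. At steps $n=0,\dots,N$ it receives $r(x_n,a_n,\mu_n)$, where $\mu_n$ is the state distribution of the population.

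**Occupancy measures:** A policy $\pi$ induces the array $m_n(x,a)=\mu^\pi_n(x)\pi_n(a|x)$. These arrays form the polytope $\mathcal M$ of nonnegative solutions of
$$\sum_a m_0(x,a)=\mu_0(x),\qquad \sum_a m_{n+1}(x',a)=\sum_{x,a}p(x'|x,a)\,m_n(x,a).$$
Write $\mu^m_n(x)=\sum_a m_n(x,a)$. The policy $m_n(x,a)/\mu_n^m(x)$ generates $m$, so averaging in $\mathcal M$ is the weighted averaging of policies used in [1]. The return of a player using $b\in\mathcal M$ against a population using $m\in\mathcal M$ is
$$J(b,m)=\sum_{n=0}^N\sum_{x,a}b_n(x,a)\,r(x,a,\mu^m_n).$$

**Best response and exploitability:** The regret of $b$ against $m$ is
$$e_m(b)=\max_{b'\in\mathcal M}J(b',m)-J(b,m).$$
It is nonnegative and affine in $b$, and it vanishes exactly at the best responses to $m$. The exploitability is $\phi(m)=e_m(m)$. It vanishes exactly at Nash equilibria.

**Monotone games:** The game is monotone if $r(x,a,\mu)=\tilde r(x,a)+\bar r(x,\mu)$ and
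$$\sum_x(\mu(x)-\mu'(x))(\bar r(x,\mu)-\bar r(x,\mu'))\le0\qquad\text{for all }\mu,\mu'.$$
Summing over $n$ gives $J(m,m)-J(m',m)-J(m,m')+J(m',m')\le0$, that is,
$$e_m(m')+e_{m'}(m)\le\phi(m)+\phi(m').\tag{1}$$

**Regularity:** For $\alpha\in(0,1]$, the reward is $(L,\alpha)$-Hölder if $|\bar r(x,\mu)-\bar r(x,\mu')|\le L\|\mu-\mu'\|_1^\alpha$ for all $x,\mu,\mu'$. It is $L$-Lipschitz if this holds with $\alpha=1$.

**Interaction dimension:** Let $d$ be the dimension of the space spanned, modulo constants, by the functions $b\mapsto J(b,m)-J(b,m')$ on $\mathcal M$. These functions are affine in $(\mu^b_1,\dots,\mu^b_N)$, so
$$d\le N(|\mathcal X|-1),$$
whatever the number of actions. If $\bar r(x,\mu)=\sum_{i=1}^{l}\psi_i(x)g_i(\mu)$, then $d\le Nl$, whatever the number of states. When $d=0$, regrets do not depend on the population, so we assume $d\ge1$.

**Fictitious Play for MFGs:** In terms of occupancy measures, the algorithm of [1] reads as follows. Ties are broken arbitrarily, and best responses may be randomized policies.

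> **Algorithm 1: Fictitious Play**
>
> Start from any $m_1\in\mathcal M$. For $k=1,2,\dots$:
> 1. choose a best response $b_k$ to $m_k$;
> 2. set $m_{k+1}=\frac{k}{k+1}m_k+\frac1{k+1}b_k$.

## 3 Continuous Time Fictitious Play without Smoothness

A continuous time Fictitious Play process is a path
$$m_t=\frac1t\Big(m_1+\int_1^t b_u\,du\Big),\qquad t\ge1,$$
where $u\mapsto b_u$ is measurable and $b_u$ is a best response to $m_u$ for almost every $u$.

**Theorem 1.** *If the MFG is monotone and $\bar r$ is continuous in $\mu$, then $t\,\phi(m_t)$ is nonincreasing along every continuous time Fictitious Play process. Hence $\frac{d}{dt}\phi(m_t)\le-\frac1t\phi(m_t)$ for almost every $t$, and $\phi(m_t)\le\phi(m_1)/t$ for all $t\ge1$.*

The proof is in Appendix A. It uses continuity only along the path. It therefore also covers the crowd aversion reward $-\log\mu(x)$ of [1], when the initial policy is fully mixed.

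The main step is an inequality on which all our upper bounds rest. If $\bar b_{s,t}$ is the mean response between times $s<t$, then
$$t\,\phi(m_t)-s\,\phi(m_s)\le t\,e_{m_t}(\bar b_{s,t})-s\,e_{m_s}(\bar b_{s,t}).$$
Thus $t\phi(m_t)$ can grow only to the extent that recent responses have become suboptimal.

## 4 Discrete Time Fictitious Play in Mean Field Games

We now state the main results, which concern Algorithm 1 itself.

**Theorem 2.** *Let the MFG be monotone, with interaction dimension $d$.*

1. *If $\bar r$ is continuous in $\mu$, then $\phi(m_k)\to0$.*
2. *If $\bar r$ is $(L,\alpha)$-Hölder, there is a constant $C$, depending only on the game, such that every run satisfies*
$$\phi(m_k)\le\frac Ck\sum_{t=1}^k t^{-\theta},\qquad \theta=\big(\alpha^{-1}+\dots+\alpha^{-d}\big)^{-1}.$$

*In particular, for Lipschitz rewards, $\phi(m_k)=O(k^{-1/d})$ if $d\ge2$, and $\phi(m_k)=O(\log k/k)$ if $d=1$.*

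The rate conjectured in [1] therefore holds for Lipschitz rewards whenever $d\le2$. The proof, in Appendix B, looks backwards from a time at which $k\phi(m_k)$ has grown quickly. The responses used in longer and longer windows must then span affine spaces of increasing dimension, and the dimension can increase only $d$ times.

The constant in Theorem 2 depends on the geometry of $\mathcal M$. The next theorem removes this dependence at the price of a constant factor in the exponent. It also allows inexact responses, such as those computed by model-free methods.

**Theorem 3.** *Let the MFG be monotone, with $L$-Lipschitz reward and interaction dimension $d$. Let $\beta\in(0,1]$, and run Algorithm 1 with any responses satisfying $e_{m_k}(b_k)\le4NL\,k^{-\beta}$. Then, for all $k\ge1$,*
$$\phi(m_k)\le\frac{\phi(m_1)}k+10^4\,d^3NL\;k^{-\beta/(6d+1)}.$$
*For exact best responses one can take $\beta=1$.*

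The proof is in Appendix C. It replaces dimension by volume and uses a packing argument.

## 5 A Lower Bound for Fictitious Play

A zero-sum game with matrix $A$ is a monotone MFG with $N=1$. Half of the population chooses a row state $i$ and the other half a column state $j'$, with
$$\bar r(i,\mu)=\sum_jA_{ij}\mu(j'),\qquad \bar r(j',\mu)=-\sum_iA_{ij}\mu(i).$$
The exploitability is a quarter of the duality gap. The examples of [5, 6] thus already refute the conjecture of [1] in general. The exponents in [6] have order $1/\sqrt n$ for $n$ actions. To show that Theorem 3 has the right dependence on $d$, we construct games in which the exponent has order $1/d$ and no ties occur.

**Theorem 4.** *For every even $d\ge4$ there is $c_d>0$ with the following property. For every sufficiently large $k$, there are a finite monotone MFG and an initial policy such that:*

- *$N=1$, $|\mathcal X|=d+2$, $\phi(m_1)\le1$, and the interaction dimension is at most $d$;*
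- *$\bar r$ is affine in $\mu$ and $1$-Lipschitz;*
- *only the first action affects the return, and the optimal first action is unique at each of the iterations $1,\dots,k$;*
- *$\phi(m_k)\ge c_d\,k^{-1/(d-2)}$.*

The proof is in Appendix D. The game depends on $k$, so this is a worst case statement, to be compared with Theorem 3. Together the two theorems give the following.

**Corollary.** *Consider the monotone MFGs with interaction dimension at most $d$ and $L$-Lipschitz rewards, normalized by $NL\le1$ and $\phi(m_1)\le1$. Let $k_d(\varepsilon)$ be the first iteration from which every run of Algorithm 1, on every such game, has exploitability at most $\varepsilon$. For even $d\ge4$ and small $\varepsilon$,*
$$c'_d\,\varepsilon^{-(d-2)}\le k_d(\varepsilon)\le(C_0d^3/\varepsilon)^{6d+1},$$
*where $c_d'>0$ and $C_0$ is an absolute constant. For odd $d\ge5$, the lower bound holds with $d-3$ in place of $d-2$.*

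## 6 Mean Field Games with Common Noise or Discounting

In the common noise model of [1], transitions and rewards depend on a noise $\xi_n$ with finitely many values. Policies and distributions depend on its history $\Xi_n$. We impose the monotonicity and regularity assumptions for each value of the noise. In the $\gamma$-discounted model of [1], policies are stationary and the reward depends on the discounted state occupancy, which we normalize to have mass one.

**Theorem 5.** *Theorems 1, 2 and 3 hold with common noise. In that case, $d$ is at most $|\mathcal X|-1$ times the number of noise histories of lengths $1,\dots,N$. They also hold in the $\gamma$-discounted model, with $N$ replaced by $1/(1-\gamma)$ and with $d\le|\mathcal X|-1$.*

The proof is in Appendix E. That appendix also gives the resulting rates for the Frank–Wolfe method on monotone variational inequalities.

## 7 Related Work

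**Continuous time:** Harris [8] proved the $O(1/t)$ rate for zero-sum games. Hofbauer and Sorin [9] treated continuous concave–convex zero-sum games, and Hofbauer and Sandholm [10] treated monotone population games with $C^1$ payoffs. Theorem 1 removes the differentiability used in the MFG result of [1].

**Discrete time in monotone games:** Convergence without a rate is proved in [11] for finite MFGs with Lipschitz couplings and in [12] for population games. Hough [7] proves it for $C^1$ monotone variational inequalities, obtains rates on strongly convex sets, and leaves polytopes open. Polynomial rates are known for potential MFGs [13, 14] and for smoothed best responses [15].

The closest quantitative result is due to Harks [16]. It gives $O(1/k)$ on polytopes when the operator is $C^1$ and its Jacobian is coercive on the solution face; see also [17] for the size of the constant. That rate is faster than ours where it applies, but Theorems 2 and 3 need neither differentiability nor coercivity. Mirror-Prox methods for MFGs [18, 19] are different algorithms, and we make no claim that Fictitious Play outperforms them.

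**Zero-sum games:** The idea of inducting on the set of recently used strategies is Robinson's [2]. Shapiro [20] derived from it the rate $O(k^{-1/(n_1+n_2-2)})$ for $n_1\times n_2$ games. Theorem 2 recovers this rate and extends the idea to nonlinear monotone games.

Daskalakis and Pan [21] obtained the lower bound $\Omega(k^{-1/n})$ in $n\times n$ games through adversarial tie-breaking. Wang [5] and Abernethy, Lazarsfeld and Wibisono [6] gave slow examples without ties. We take two ideas from [5, 6]: replaying a slow trajectory inside an outer cycle, and using an initial action to set the scores. Our construction differs in adding many actions, but only two dimensions, at each level. The packing of shrunken convex bodies in Appendix C is in the spirit of cap covering arguments [22].

## 8 Conclusion

Monotonicity and continuity suffice for the $O(1/t)$ rate of continuous time Fictitious Play and for convergence of the discrete time algorithm. With Lipschitz rewards, the algorithm needs $\varepsilon^{-\Theta(d)}$ iterations in the worst case. We have determined this exponent only up to a constant factor: for even $d\ge4$ it lies between $d-2$ and $6d+1$. We also leave open whether the exponent $1/d$ of Theorem 2 is optimal for fixed games.

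## A Continuous Time Fictitious Play

Write $e_t=e_{m_t}$, $\phi_t=\phi(m_t)$ and $S_t=t\phi_t$. For $1\le s<t$, let $\bar b_{s,t}$ be the mean of the responses $b_u$ over $u\in[s,t)$. In both continuous and discrete time,
$$t\,m_t=s\,m_s+(t-s)\,\bar b_{s,t}.\tag{2}$$
The following property does not require the responses to be optimal.

**Property 1.** *In a monotone game, $S_t-S_s\le t\,e_t(\bar b_{s,t})-s\,e_s(\bar b_{s,t})$.*

*Proof.* Put $\bar b=\bar b_{s,t}$. Applying the affine functions $e_t$ and $e_s$ to (2) gives
$$e_t(m_s)-\phi_t=\frac{t-s}{s}\big(\phi_t-e_t(\bar b)\big),\qquad e_s(m_t)-\phi_s=\frac{t-s}{t}\big(e_s(\bar b)-\phi_s\big).$$
By (1), the sum of the left-hand sides is nonpositive. Multiply this sum by $st/(t-s)$. ∎

*Proof of Theorem 1.* Fix $t>1$. The polytope $\mathcal M$ has finitely many vertices $v$, and each map $u\mapsto e_u(v)$ is continuous. So there is $\delta\in(0,t-1)$ such that every vertex with $e_t(v)>0$ has $e_u(v)>0$ for all $u\in[t-\delta,t]$.

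For almost every such $u$, the response $b_u$ is a convex combination of vertices with $e_u(v)=0$. Hence $e_t(b_u)=0$. Property 1 then gives
$$S_t\le S_s\qquad\text{for all }s\in[t-\delta,t].\tag{3}$$

Now let $1\le t_1<t_2$. Since $S$ is continuous, there is a smallest $t\in[t_1,t_2]$ with $S_t\ge S_{t_2}$. By (3), this point is $t_1$. So $S$ is nonincreasing. It is therefore differentiable almost everywhere with $S'\le0$, which gives the remaining claims. ∎

## B Discrete Time Fictitious Play in a Fixed Game

**Coordinates:** Choose affine functions $y_1,\dots,y_d$ on $\mathcal M$ forming a basis, modulo constants, of the space that defines $d$. Put $y=(y_1,\dots,y_d)$ and $Y=y(\mathcal M)$. By linear independence, $Y$ has nonempty interior in $\mathbb R^d$. Let $c=J(\cdot,m^\circ)$ for some fixed $m^\circ\in\mathcal M$. For every $m$,
$$e_m=-c+(\text{an affine function of }y).\tag{4}$$

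**Modulus of continuity:** Write $\operatorname{osc}=\max-\min$. Let $w(\lambda)$ be the supremum of $\operatorname{osc}_{\mathcal M}(e_{m'}-e_m)$ over all $m'=(1-\lambda')m+\lambda'b$ with $m,b\in\mathcal M$ and $0\le\lambda'\le\lambda$. The function $w$ is nondecreasing on $[0,1]$. If $\bar r$ is continuous, then $w(\lambda)\to0$ as $\lambda\to0$, by uniform continuity.

For such $m,m'$ we have $\|\mu^{m'}_n-\mu^m_n\|_1\le2\lambda$, and $\mu_0$ is fixed. An $(L,\alpha)$-Hölder reward therefore gives
$$w(\lambda)\le W\lambda^\alpha,\qquad W=4NL.$$

The function $e_{m'}-e_m$ is nonpositive at a best response to $m'$ and nonnegative at a best response to $m$. Its absolute value is thus bounded by its oscillation. By (2),
$$\max_{\mathcal M}|e_t-e_s|\le\operatorname{osc}_{\mathcal M}(e_t-e_s)\le w\Big(\frac{t-s}t\Big)\qquad(s<t).\tag{5}$$

From now on, learning times are positive integers.

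**Property 2.** *Let $(\eta_t)$ be nonincreasing. Suppose that for every $t\ge2$ there is $s<t$ with $S_t-S_s\le\eta_t(t-s)$. Then $S_k\le S_1+\sum_{t=2}^k\eta_t$ for all $k$.*

*Proof.* Use strong induction and the inequality $\eta_t(t-s)\le\eta_{s+1}+\dots+\eta_t$. ∎

Let $z=(y,c):\mathcal M\to\mathbb R^{d+1}$. For a nonempty set $V$ of vertices of $\mathcal M$, let $\dim V$ denote the dimension of the affine hull of $z(V)$.

**Property 3.** *There are $H\ge1$ and $\varepsilon_0>0$, depending only on the game, such that for all $m\in\mathcal M$:*

1. *if $V'\subset V$ and $\dim V'=\dim V$, then $\max_Ve_m\le H\max_{V'}e_m$;*
2. *if $\max_Ve_m\le\varepsilon_0$, then $\dim V\le d$.*

*Proof.* For the first claim, write each $z(v)$, $v\in V$, as an affine combination of $z(V')$. By (4), the values of $e_m$ satisfy the same relation. Take $H$ to be the largest $\ell^1$ norm of the chosen coefficients, over the finitely many triples $(V',V,v)$.

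For the second claim, suppose $\dim V=d+1$. Choose numbers $a_v$ with $\sum_va_v=0$ and $\sum_va_vz(v)=(0,\dots,0,1)$. By (4), $\sum_va_ve_m(v)=-1$, so $\max_Ve_m\ge1/\sum_v|a_v|$. Take $\varepsilon_0$ smaller than all of these finitely many bounds. ∎

*Proof of Theorem 2.* Fix $\lambda_*\in(0,1)$ with $w(\lambda_*)\le\varepsilon_0$. For $\eta>0$, call a time $t\ge2$ *$\eta$-bad* if $S_t-S_s>\eta(t-s)$ for all $s<t$. We first derive a necessary condition for this.

Let $t$ be $\eta$-bad. For an integer $1\le\tau<t$, let $V(\tau)$ be the set of vertices that are best responses at some time in $[t-\tau,t]$. Put $\Phi(\tau)=\max_{V(\tau)}e_t$. Since $\bar b_{t-\tau,t}\in\operatorname{conv}V(\tau)$, Property 1 and (5) give
$$\eta\,\tau/t<\Phi(\tau)\le w(\tau/t).\tag{6}$$
On $V(1)$, the function $e_t$ takes both the value $0$ and a positive value. Hence $\dim V(1)\ge1$.

Set $\tau_1=1$ and write $\lambda_j=\tau_j/t$. As long as $\lambda_j\le\lambda_*$, define
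$$\tau_{j+1}=\lceil H\,t\,w(\lambda_j)/\eta\rceil .$$
By (6), the number being rounded exceeds $\tau_j\ge1$. So $\tau_{j+1}>\tau_j$, and
$$\lambda_1=1/t,\qquad\lambda_{j+1}\le2H\,w(\lambda_j)/\eta.\tag{7}$$
If also $\lambda_{j+1}\le\lambda_*$, then (6) gives
$$\Phi(\tau_{j+1})>\eta\lambda_{j+1}\ge Hw(\lambda_j)\ge H\Phi(\tau_j).$$
By the first part of Property 3, $\dim V(\tau_{j+1})>\dim V(\tau_j)$.

Suppose that $\lambda_1,\dots,\lambda_{d+1}$ were all at most $\lambda_*$. Then $\dim V(\tau_{d+1})\ge d+1$, while $\Phi(\tau_{d+1})\le w(\lambda_*)\le\varepsilon_0$. This contradicts the second part of Property 3. Therefore
$$\text{if }t\text{ is }\eta\text{-bad, then }\lambda_j>\lambda_*\text{ for some }j\le d+1.\tag{8}$$

*Continuous rewards.* Fix $\eta>0$. By (7), each of $\lambda_1,\dots,\lambda_{d+1}$ tends to $0$ as $t\to\infty$. By (8), there is $t_0$ such that no $t>t_0$ is $\eta$-bad. Strong induction gives $S_k\le\max_{t\le t_0}S_t+\eta k$. Hence $\limsup_k\phi_k\le\eta$, and $\eta$ was arbitrary.

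*Hölder rewards.* Put $A=2HW/\eta$. Then (7) gives $\lambda_{j+1}\le A\lambda_j^\alpha$, and by induction
$$\lambda_{j+1}\le\big(A^{\alpha^{-1}+\dots+\alpha^{-j}}/t\big)^{\alpha^j}.$$
Let $t_0=\lambda_*^{-1/\alpha^d}$. For $t\ge t_0$, take $\eta=2HW(t_0/t)^\theta$, so that $A=(t/t_0)^\theta\ge1$. Then $\lambda_{j+1}\le t_0^{-\alpha^j}\le\lambda_*$ for $0\le j\le d$. By (8), $t$ is not $\eta$-bad.

For $t<t_0$ we have $S_t-S_{t-1}\le t_0\max_{\mathcal M}\phi$. So Property 2 applies with $\eta_t=Ct^{-\theta}$, for a constant $C$ depending only on the game. ∎

## C A Bound that is Uniform over Games

We need a standard fact about convex bodies.

**Property 4.** *Let $K\subset\mathbb R^d$ be a convex body and let $\psi$ be affine. Suppose that $\psi$ takes values in an interval of length $\varepsilon$ on a subset of $K$ of volume at least $\kappa\operatorname{vol}K$. Then $\operatorname{osc}_K\psi\le d\varepsilon/\kappa$.*

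*Proof.* We may assume $|\nabla\psi|=1$. Let $a$ be the largest $(d-1)$-dimensional volume of a level section of $K$. The subset has volume at most $a\varepsilon$. The body $K$ contains the two cones over that section whose apexes are a minimizer and a maximizer of $\psi$. Hence $\operatorname{vol}K\ge a\operatorname{osc}_K\psi/d$. ∎

**Setting:** Assume the hypotheses of Theorem 3, and rescale the rewards so that $W=1$. Fix $t\ge2$ and put
$$\rho_0=\lceil t^{1-\beta}\rceil,\qquad M=\big\lfloor(t/\rho_0)^{1/(6d+1)}\big\rfloor\ge1,\qquad T_0=\rho_0M^{6d}\le t/M.$$
Suppose for now that $M\ge2$, and let $I_0=[t-T_0,t]\subset[t/2,t]$. All intervals below have integer endpoints. For $I=[s,u]$, write $|I|=u-s$ and $G(I)=S_u-S_s$.

By (5) and the bound on the response errors, all $u,u'\in I_0$ satisfy
$$t\,e_u(b_{u'})\le2\rho_0+2|u-u'|.\tag{9}$$
For $s<u$ in $I_0$, equation (4) lets us write $s(e_u-e_s)=\ell_{s,u}\circ y$ with $\ell_{s,u}$ affine on $\mathbb R^d$. By (5),
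$$\operatorname{osc}_Y\ell_{s,u}\le u-s.\tag{10}$$
Property 1 reads $S_u-S_s\le s(e_u-e_s)(\bar b_{s,u})+(u-s)e_u(\bar b_{s,u})$. By (9), $e_u(\bar b_{s,u})\le4T_0/t\le4/M$. Hence
$$S_u-S_s\le\ell_{s,u}\big(y(\bar b_{s,u})\big)+4(u-s)/M.\tag{11}$$

Let $B=Y-Y$ and $\delta=1/(M^2-1)$. For $I\subset I_0$, define
$$K(I)=\operatorname{conv}\{y(b_u):u\in I\}+\delta B,\qquad v(I)=\operatorname{vol}K(I).$$
The body $K(I)$ contains a translate of $\delta B$ and lies in a translate of $(1+\delta)B$. With $v_0=\operatorname{vol}(\delta B)>0$, this gives
$$v_0\le v(I)\le M^{2d}v_0.\tag{12}$$

**Property 5.** *Let $I\subset I_0$ be the union of $M^3$ consecutive blocks $I_i$ of length $\rho\ge\rho_0$, where adjacent blocks share an endpoint. Call a block thin if $v(I_i)<v(I)/M$. Suppose that $a\ge0$ and that every thin block satisfies $G(I_i)\le a\rho$. Then*
$$G(I)\le(a+240d^2/M)\,|I|.$$

*Proof.* *Grouping the blocks.* Let $g_i$ be the centroid of $K(I_i)$. Define the core
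$$K_i^\circ=\frac{g_i+d\,K(I_i)}{d+1}\subset K(I_i).$$
Its volume is $(d/(d+1))^dv(I_i)\ge v(I_i)/3$.

Scan the blocks from left to right. On reaching a block $I_i$ that is not thin, let $j\ge i$ be the last index such that $K(I_j)$ meets $K_i^\circ$. Declare $I_i,\dots,I_j$ a group, and resume the scan at $I_{j+1}$. Every block outside the groups is thin.

By the choice of $j$, the cores of the first blocks of distinct groups are disjoint. They lie in $K(I)$, and each has volume at least $v(I)/(3M)$. So there are at most $3M$ groups.

*The increase over one group.* Let $I_i\cup\dots\cup I_j=[s,u]$ be a group. Put $\ell=\ell_{s,u}$ and $\chi=4\rho+\delta(u-s)$. Since regrets are nonnegative, (9) gives
$$\ell(y(b_{u'}))\ge-s\,e_s(b_{u'})\ge-4\rho\quad(u'\in I_i),\qquad \ell(y(b_{u'}))\le s\,e_u(b_{u'})\le4\rho\quad(u'\in I_j).$$
By (10), the linear part of $\ell$ is at most $u-s$ in absolute value on $B$. Hence $\ell\ge-\chi$ on $K(I_i)$ and $\ell\le\chi$ on $K(I_j)$.

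Let $\psi=\ell+\chi$, and choose $q\in K_i^\circ\cap K(I_j)$. As $\psi\ge0$ on $K(I_i)$, the definition of the core gives
$$\psi(g_i)\le(d+1)\psi(q)\le2(d+1)\chi.$$
The value $\psi(g_i)$ is the mean of $\psi$ over $K(I_i)$. By Markov's inequality, $0\le\psi\le4(d+1)\chi$ on a subset of $K(I_i)$ of volume at least $v(I_i)/2\ge v(I)/(2M)$. Property 4 yields
$$\operatorname{osc}_{K(I)}\ell\le8d(d+1)M\chi\le16d^2M\chi.$$
Since $\ell(q)\le\chi$, we get $\ell\le17d^2M\chi$ on $K(I)$. This body contains $y(\bar b_{s,u})$, so (11) gives
$$S_u-S_s\le17d^2M\big(4\rho+\delta(u-s)\big)+4(u-s)/M.$$

*Summation.* We have $\rho=|I|/M^3$ and $\delta\le4/(3M^2)$. The groups therefore contribute at most
$$17d^2M\big(12M\rho+\delta|I|\big)+4|I|/M\le240d^2|I|/M$$
to $G(I)$. The remaining blocks contribute at most $a|I|$. ∎

*Proof of Theorem 3.* Suppose first that $M\ge2$. We claim that, for $1\le j\le2d$, every $I\subset I_0$ with $|I|=\rho_0M^{3j}$ and $v(I)\le M^jv_0$ satisfies
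$$G(I)\le240\,j\,d^2|I|/M.$$
For $j=1$, the lower bound in (12) shows that no block is thin, so Property 5 applies with $a=0$. For $j>1$, a thin block has length $\rho_0M^{3(j-1)}$ and volume less than $M^{j-1}v_0$. By induction, Property 5 applies with $a=240(j-1)d^2/M$. This proves the claim.

By the upper bound in (12), the case $j=2d$ applies to $I_0$. Thus, with $s=t-T_0$,
$$S_t-S_s\le480d^3(t-s)/M.\tag{13}$$
If $M=1$, then (13) holds with $s=t-1$, because Property 1 and (5) give
$$S_t-S_{t-1}\le(t-1)(e_t-e_{t-1})(b_{t-1})+e_t(b_{t-1})\le3.$$

Put $\theta=\beta/(6d+1)\le1/7$. Since $t/\rho_0\ge t^\beta/2$, we have $M\ge t^\theta/4$. So Property 2 applies with $\eta_t=1920d^3t^{-\theta}$. Using $\sum_{t=2}^kt^{-\theta}\le\frac76k^{1-\theta}$ and undoing the rescaling, we obtain
$$\phi_k\le\phi_1/k+2240\,d^3W\,k^{-\theta}.\tag{14}$$
The theorem follows from $W=4NL$. ∎

## D The Lower Bound

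We first build slow trajectories for a score process with arbitrary constant offsets, and then realize them by Algorithm 1. The notation of this appendix is local.

On $\mathbb C^\nu$, let $\omega(X,v)=\operatorname{Im}\sum_l\overline{X_l}\,v_l$. This is a real bilinear antisymmetric form, and $|\omega(X,v)|\le|X||v|$.

A *system* is a finite set of actions $a$, each with a vector $v_a\in\mathbb C^\nu$ and an offset $c_a\in\mathbb R$. The score of $a$ at $X$ is $\omega(X,v_a)+c_a$, and $H(X)$ denotes the top score.

An *orbit* of length $T$ is a sequence $X_0,\dots,X_T$ such that each $X_u$ has a unique top action $a_u$, and $X_{u+1}=X_u+v_{a_u}$ for $u<T$. The heights $H_u=H(X_u)$ are nondecreasing, because playing an action does not change its own score. The orbit is *normalized* if $X_0=0$ and $H_0=0$. Any orbit can be normalized by subtracting $X_0$ from its points and adding $\omega(X_0,v_a)-H_0$ to each $c_a$.

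**Property 6.** *For each $\nu\ge1$ there is $C\ge1$ such that, for all large integers $M$, some system in $\mathbb C^\nu$ has a normalized orbit whose length $T$ and gain $G=H_T$ satisfy:*

1. *$M^{2\nu}/C\le T\le CM^{2\nu}$ and $G\ge T/(CM)$;*
2. *$|v_a|\le C$ for all $a$, and $|X_u|\le CT/M$ for all $u$;*
3. *$G-H_u\le C(T-u)/M$ for all $u$.*

*Proof.* **A polygonal spiral.** For an even integer $q\ge4$, put $\vartheta=2\pi/q$, $\sigma=\sin\vartheta$ and $V_j=\exp(\mathrm ij\vartheta)$. For $Y\in\mathbb C$, let $P_j=\omega(Y,V_j)$. Then
$$P_{j+1}+P_{j-1}=2\cos\vartheta\,P_j.\tag{15}$$
The numbers $P_j$ are equally spaced samples of a sinusoid. Hence every superlevel set of $j\mapsto P_j$ is an arc of $\mathbb Z/q\mathbb Z$.

Given $h_0,g>0$, let $h_n=h_0+ng$ for $n\ge-1$. Define $Y_n$ by the conditions $P_n=h_n$ and $P_{n+1}=h_{n+1}$. By (15),
$$Y_n-Y_{n-1}=\ell_nV_n,\qquad \ell_n=\frac{2(1-\cos\vartheta)h_n}{\sigma}=2h_n\tan(\pi/q).\tag{16}$$

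**The case $\nu=1$.** Take $q=4$, $g=1/2$ and $h_0=M/2$, so that $\ell_n=M+n$. Use the four vectors $V_j$ with zero offsets. Side $n$ consists of the points $Y_{n-1}+lV_n$ with $0\le l<\ell_n$. At these points,
$$P_n=h_n,\qquad P_{n-1}\le h_{n-1},\qquad P_{n+1}\le h_{n+1}-1,\qquad P_{n+2}=-h_n.$$
So $V_n$ is the unique top action, and sides $0,\dots,M$ form an orbit. Its length has order $M^2$, its gain is $M/2$, and its diameter is $O(M)$. From a point of side $n$, the remaining gain is $(M-n)/2$ and the remaining time is at least $M(M-n)$. After normalization, conditions 1–3 hold.

**From $\nu$ to $\nu+1$.** We replay a given orbit at every corner of a spiral. Implied constants below depend only on $\nu$.

Take an orbit in $\mathbb C^\nu$ satisfying 1–3, and put $q=2\lfloor\kappa M\rfloor$. We have $\sigma\ge4/q$, $\tan(\pi/q)\ge\pi/q$ and $G\ge M/C^2$. So, for a small enough constant $\kappa>0$ and all large $M$,
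$$G-H_u\le(T-u)\sigma/4,\qquad G+C\max_u|X_u|\le T\sigma,\tag{17}$$
and also $2G\tan(\pi/q)\ge2$.

Multiply all points and vectors by $\lambda$ and all offsets by $\lambda^2$, where $\lambda^2\in[1/2,1]$. This multiplies the heights by $\lambda^2$ and preserves (17). Keeping the same notation for the rescaled orbit, put
$$g=G+\sigma/4,\qquad\Delta=2g\tan(\pi/q).$$
As $\lambda$ varies, $\Delta$ covers an interval of length at least $1$. Fix $\lambda$ so that $\Delta$ is an integer. Then $g$ has order $T/M$, and $\Delta=O(T/M^2)$. By (17), $g\le T\sigma/2$. Choose $h_0$ so that (16) gives $\ell_n=10T+n\Delta$.

*The new system.* Let $Z_j=0$ for even $j$ and $Z_j=X_T$ for odd $j$. Put $\Lambda=T\sigma/4-G/2$. For each $j\in\mathbb Z/q\mathbb Z$, introduce the following actions in $\mathbb C^\nu\times\mathbb C$:

- a side action $j$, with vector $(0,V_j)$ and offset $0$;
- for each old action $a$, a turn action $(j,a)$, with vector $\big((-1)^jv_a,\frac12(V_j+V_{j+1})\big)$ and offset $\Lambda+c_a-\omega(Z_j,(-1)^jv_a)$.

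At a point $(Z,Y)$, side action $j$ has score $P_j$. The best score among the turn actions $(j,\cdot)$ is
$$R_j=\tfrac12(P_j+P_{j+1})+\Lambda+H\big((-1)^j(Z-Z_j)\big).$$

*The new orbit.* Define side $n$ and turn $n$ as the following sequences of points:
$$\text{side }n:\quad\big(Z_n,\;Y_{n-1}+(T/2+l)V_n\big),\qquad0\le l<\ell_n-T,$$
$$\text{turn }n:\quad\big(Z_n+(-1)^nX_u,\;Y_n-\tfrac T2V_n+\tfrac u2(V_n+V_{n+1})\big),\qquad0\le u<T.$$
Concatenate side $0$, turn $0$, side $1$, and so on, ending with side $M^2$. Each increment is the vector of side action $n$ on side $n$, and of action $(n,a_u)$ on turn $n$. We must check that these are the unique top actions.

At all of these points, the last term of $R_j$ is $H(X_u)$ or $H(X_T-X_u)$ for some $u$. Since $H$ is $C$-Lipschitz, (17) bounds this term by $T\sigma$. Hence
$$R_j\le\tfrac12(P_j+P_{j+1})+2T\sigma.\tag{18}$$

*Check on side $n$.* Put $l'=\ell_n-T-l\ge1$. Direct computation gives
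$$P_n=h_n,\qquad P_{n+1}=h_{n+1}-(T/2+l')\sigma,\qquad P_{n-1}=h_{n-1}-(T/2+l)\sigma,$$
$$R_n=h_n+\sigma/8-l'\sigma/2,\qquad R_{n-1}=h_n-\sigma/8-l\sigma/2.$$
So $P_{n\pm1}$, $R_n$ and $R_{n-1}$ are all less than $h_n$. By (15) and (16),
$$P_{n\pm2}\le h_n-\ell_n\sigma\le h_n-10T\sigma.$$
By the arc property, $P_j\le h_n-10T\sigma$ for every $j\notin\{n-1,n,n+1\}$. Then (18) gives $R_j<h_n$ for $j\notin\{n-1,n\}$. Side action $n$ is therefore the unique top action.

*Check on turn $n$.* Here
$$P_n=h_n-u\sigma/2,\qquad P_{n+1}=h_{n+1}-(T-u)\sigma/2,\qquad R_n=h_n+\sigma/8+H_u.$$
Clearly $R_n>h_n\ge P_n$. By (17) and $u<T$,
$$R_n-P_{n+1}=(T-u)\sigma/2-\sigma/8-(G-H_u)>0.$$
Both $P_n$ and $P_{n+1}$ lie within $T\sigma/2$ of $h_n$. So (15) and (16) give
$$\max(P_{n-1},P_{n+2})\le h_n-\ell_n\sigma+3T\sigma/2\le h_n-8T\sigma.$$
By the arc property, $P_j\le h_n-8T\sigma$ for every $j\notin\{n,n+1\}$. Then (18) gives $R_j<h_n$ for $j\ne n$. Among the actions $(n,\cdot)$, the unique best one is $(n,a_u)$. It is therefore the unique top action.

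*Conditions 1–3.* For $0\le n\le M^2+1$, the length $\ell_n$ has order $T$, and $h_n=O(MT)$. The new orbit thus has length of order $M^2T$, and its gain $M^2g$ has order $MT$. The new vectors are bounded. Along the orbit, $|Z|=O(T/M)$ and
$$|Y|\cos(\pi/q)\le\max_jP_j\le h_{n+1},$$
so the diameter is $O(MT)$. From a point of side $n$ or turn $n$, the remaining gain is at most $(M^2-n)g$ and the remaining time is at least $9T(M^2-n)$. Since $g=O(T/M)$, conditions 1–3 hold after normalization. ∎

*Proof of Theorem 4.* Write $d=2\nu+2$. Let $C$ be the constant of Property 6, and put $C_1=4C^3$. Given a large $k$, let $M$ be the largest integer with $(C_1+2)CM^{2\nu}\le k$. Take the corresponding orbit, of length $T$ and gain $G$.

**Choosing a tail of the orbit.** Let $\eta=G/(2T)\ge1/(2CM)$, and let $u_0$ minimize $H_u-\eta u$ over $0\le u\le T$. Then $H_{u_0}\le\eta u_0\le G/2$. Keep the part of the orbit from $u_0$ on, normalize it, and delete the actions that are never on top along it. From now on, $X_u$, $H_u$ and $c_a$ refer to this tail. Its length $T_1\le T$ and its heights satisfy
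$$H_u\ge\eta u,\qquad H_{T_1}\ge G/2.$$
The offsets are the scores at $X_0=0$, so they are nonpositive. Also $c_{a_u}=H_u-\omega(X_u,v_{a_u})\ge-2C^2T/M$. Hence
$$-C_1\eta T\le c_a\le0\qquad\text{for all }a.\tag{19}$$
Put $n=k-1-T_1$. The choice of $M$ gives $n\ge C_1T$.

**The game.** Identify $\mathbb R^d$ with $\mathbb C^\nu\times\mathbb R^2$, and extend $\omega$ by
$$\omega\big((v,x,z),(v',x',z')\big)=\omega(v,v')+xz'-zx'.$$
The actions of the game are those of the system, together with two actions $*$ and $o$. Each action $b$ has a vector $y_b$ and a number $\rho_b\le0$:
$$y_a=(v_a,0,c_a/n),\ \ \rho_a=0;\qquad y_*=(0,1,0),\ \ \rho_*=-\tfrac1{n+1/2};\qquad y_o=(0,0,-1),\ \ \rho_o=-1.$$
The vectors are bounded in terms of $d$ alone.

The states are $\mathsf s,0,1,\dots,d$. The horizon is $N=1$, and all players start at $\mathsf s$. Action $b$ leads to state $i\in\{1,\dots,d\}$ with probability $\frac1{d+1}+\zeta y_{b,i}$, and otherwise to state $0$. Here $\zeta\in(0,1/2]$ depends only on $d$ and is small enough for these to be probabilities.

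Set $\tilde r(\mathsf s,b)=\zeta^2\rho_b$, and $\tilde r=0$ at the other states. Let $\hat\mu=\big(\mu(i)-\frac1{d+1}\big)_{i=1}^d$, and let $\mathbf e_i$ be the standard basis of $\mathbb R^d$. Set
$$\bar r(i,\mu)=\omega(\hat\mu,\mathbf e_i)\quad(1\le i\le d),\qquad\bar r(0,\mu)=\bar r(\mathsf s,\mu)=0.$$
This reward is affine and $1$-Lipschitz, and it is monotone because $\omega$ is antisymmetric. The interaction dimension is at most $d$.

Suppose that $m_t$ is the average of $t$ pure plays whose vectors sum to $B_t$. Up to a term independent of $b$, the return of action $b$ is $\zeta^2/t$ times the score
$$U_t(b)=\omega(B_t,y_b)+t\rho_b.$$
Since $\omega(B_t,B_t)=0$ and $\rho_b\le0$, the mean score of the past plays is nonpositive. Hence
$$\phi(m_t)\ge\frac{\zeta^2}t\max_bU_t(b).\tag{20}$$

**The run.** Let the initial policy play $o$. Then $\phi(m_1)\le2\zeta^2\le1$. We identify the best responses by induction on $t$.

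For $1\le t\le n$, we have $B_t=(0,t-1,-1)$, and
$$U_t(*)=1-\frac t{n+1/2}>0,\qquad U_t(a)=\frac{(t-1)c_a}n\le0,\qquad U_t(o)<0.$$
So $*$ is the unique best response.

For $t=n+1+u$ with $0\le u\le T_1$, we have
$$B_t=\Big(X_u,\;n,\;-1+\frac1n\sum_{l<u}c_{a_l}\Big).$$
Thus $U_t(a)=\omega(X_u,v_a)+c_a$ is the score of $a$ in the system, and $U_t(o)<0\le H_u$. By (19) and $n\ge C_1T$,
$$U_t(*)=1-\frac t{n+1/2}-\frac1n\sum_{l<u}c_{a_l}<\eta u\le H_u.$$
So $a_u$ is the unique best response, and the run follows the orbit.

At $t=k$ we have $u=T_1$. By (20),
$$\phi(m_k)\ge\frac{\zeta^2G}{2k}\ge\frac{\zeta^2M^{2\nu-1}}{2C^2k}\ge c_d\,k^{-1/(2\nu)},$$
because $M$ has order $k^{1/(2\nu)}$. Since $2\nu=d-2$, the theorem follows. ∎

## E Common Noise, Discounting and Variational Inequalities

*Proof of Theorem 5.* Besides the definition of $d$, Appendices A–C use only the following facts:

- $\mathcal M$ is a polytope, and Fictitious Play averages in $\mathcal M$;
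- $J(b,m)$ is affine in $b$, continuous, and satisfies (1);
- for the discrete time rates, $w(\lambda)\le W\lambda^\alpha$.

*Common noise.* Let $b_n(\Xi,x,a)$ be the probability of $(x,a)$ at step $n$, conditional on the noise history $\Xi$. These arrays form the polytope defined by nonnegativity, the initial condition, and
$$\sum_ab_{n+1}(\Xi.\xi,x',a)=\sum_{x,a}p(x'|x,a,\xi)\,b_n(\Xi,x,a).$$
The process of [1] averages these arrays. The return is
$$J(b,m)=\sum_{n=0}^N\ \sum_{|\Xi|=n}\ \sum_\xi P(\Xi.\xi)\sum_{x,a}b_n(\Xi,x,a)\,r(x,a,\mu^m_{n|\Xi},\xi).$$
The weights $P(\Xi.\xi)$ do not depend on the policies, and they sum to one at each step. Summing the monotonicity inequalities with these weights gives (1), and the modulus bound holds with $W=4NL$. The functions defining $d$ are affine in the conditional distributions $\mu^b_{n|\Xi}$ with $1\le n\le N$. This gives the stated bound on $d$.

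*Discounting.* The normalized occupancy measures form the polytope of nonnegative solutions of
$$\sum_ab(x',a)=(1-\gamma)\mu_0(x')+\gamma\sum_{x,a}p(x'|x,a)\,b(x,a).$$
The return is $J(b,m)=(1-\gamma)^{-1}\sum_{x,a}b(x,a)\,r(x,a,\mu^m)$. Monotonicity gives (1), the modulus bound holds with $W=4L/(1-\gamma)$, and $d\le|\mathcal X|-1$. ∎

**Variational inequalities:** Let $\mathcal M\subset\mathbb R^d$ be compact and convex, with diameter $D$. Let $F:\mathcal M\to\mathbb R^d$ be monotone and $L$-Lipschitz, and put $J(b,m)=-\langle F(m),b\rangle$. Algorithm 1 is then the Frank–Wolfe method with steps $1/(k+1)$, and $\phi$ is its gap. Inequality (1) holds, and one can take $W=LD^2$.

The proof of (14) does not use finiteness of the vertex set. So on every such set,
$$\phi(m_k)\le\phi(m_1)/k+2240\,d^3LD^2\,k^{-1/(6d+1)}.$$
On a polytope with $d\ge2$, the proof of Theorem 2 gives $O(k^{-1/d})$. For these step sizes, this provides rates in the case left open in [7].
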